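# Efficiency–Reward Trade-Off in Queues with Future Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by platforms that receive advance notice of demand and capacity, we ask how far the efficiency–reward bounds of Qu and Varma can be improved by an operator who sees the future. We study a single server queue with Poisson customers of rate $\lambda_{\max}\ge1$ and Poisson service tokens of rate $1$. The reward function $F$ is concave and continuously differentiable, with $F'(1)>0$. For every such $F$ and every regret level $\varepsilon>0$, we give an exact formula for the least mean queue length achievable with full knowledge of the input.

If $\lambda_{\max}>1$ and $F''(1)=-\kappa<0$, this queue length is $(0.765\ldots+o(1))\sqrt{\kappa/\varepsilon}$. Thus the square-root lower bound survives, and foresight gains a factor that tends to $2.54\ldots$. In this regime, a lookahead window of length $o(1/\varepsilon)$ gives none of that gain, and a window of length $\omega(1/\varepsilon)$ gives all of it. If $\lambda_{\max}=1$, the least queue length is asymptotic to $F'(1)/(\pi\varepsilon)$. If $F$ is affine on both sides of the capacity, the logarithmic lower bound fails, and the least queue length converges to an explicit constant.

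## 1 Introduction

A queue is a buffer against randomness. An operator who wants nearly the maximum reward keeps a backlog, so that a lull in demand neither idles the server nor forces the admission of customers of little value. Part of this backlog is needed because the input fluctuates. The rest is needed only because the fluctuations are not known in advance. Forecasts and reservations can remove the second part, but not the first.

Qu and Varma [1] determined the order of the total backlog. In their model the server has rate $1$. The operator chooses an arrival rate $\lambda(q)\in[0,\lambda_{\max}]$ at queue length $q$ and earns reward at rate $F(\lambda(q))$. Subject to regret at most $\varepsilon$ against the fluid optimum, they show that the least mean queue length has order

- $1/\varepsilon$ in a small market ($\lambda_{\max}=1$);
- $1/\sqrt\varepsilon$ in a large market ($\lambda_{\max}>1$) with a smooth *concave-like* reward having $F''(1)<0$;
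- $\log(1/\varepsilon)$ in a large market with a reward that is not concave-like.

A concave $F$ fails to be concave-like exactly when it is affine on an interval that has $1$ in its interior.

These lower bounds concern policies that react to the current queue length. In this paper we remove every restriction on what the operator knows. We represent $F$ by customers with heterogeneous values, so that each policy of [1] keeps its regret and its queue length. We then reveal future arrivals, values and service opportunities to the operator. The resulting frontier bounds what any forecast of these quantities can achieve.

### 1.1 Overview of Main Results and Contributions

Throughout, $F$ is concave and continuously differentiable with $F'(1)>0$. Our main result, Theorem 1, expresses the clairvoyant frontier through the expected maximum of one time-inhomogeneous random walk. The formula involves no limit or approximation. Table 1 lists its consequences as $\varepsilon\to0$.

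| Regime | Queue-length-based control [1] | Full knowledge of the future |
|---|---|---|
| $\lambda_{\max}=1$ | $\Theta(1/\varepsilon)$ | $\sim F'(1)/(\pi\varepsilon)$ |
| $\lambda_{\max}>1$, $F''(1)=-\kappa<0$ | $\Theta(1/\sqrt\varepsilon)$ | $\sim0.765\ldots\sqrt{\kappa/\varepsilon}$ |
| $F$ affine on a maximal interval $[x_2,x_1]$, $x_2<1<x_1$ | $\Theta(\log(1/\varepsilon))$ | $\to\frac1{x_1-1}+\frac{x_2}{1-x_2}-\frac{x_2}{x_1-x_2}$ |

*Table 1: Least mean queue length at regret $\varepsilon$.*

Two of the three lower bounds of [1] therefore hold for all anticipating policies, and the third is entirely a cost of not knowing the future. For smooth strictly concave $F$, the constant in front of $\sqrt{\kappa/\varepsilon}$ is placed in [1] between $\sqrt{1/8}\approx0.354$ and $\sqrt7\approx2.646$. Our lower bound is more than twice theirs, applies to a much larger class of policies, and is sharp for that class.

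In the second regime we also identify the scale on which foresight matters (Theorem 4). The constant is $1.946\ldots$ for lookahead $o(1/\varepsilon)$ and $0.765\ldots$ for lookahead $\omega(1/\varepsilon)$.

## 2 Literature Review

**Trade-offs under Causal Control.** Berry and Gallager [2] proved a square-root law for power and delay. Vineeth and Mukherji [3] obtained logarithmic, square-root and linear lower bounds for monotone policies in the state-dependent $M/M/1$ queue. Kim and Randhawa [4] studied dynamic pricing through a limiting Brownian drift-control problem, and [1] treats all queue-length-based policies. The constant $1.946\ldots$ is the value of a drift-control problem of the kind in [4], and it serves here only as a baseline. None of these lower bounds allows anticipation.

**Queues with Future Information.** The closest work concerns identical customers, that is, linear $F$. Spencer, Sudan and Xu [5] showed that foresight turns a logarithmically growing queue into a bounded one, and they found its heavy-traffic limit. We adopt their service-token model, and Theorem 3 recovers their limit when $F$ is linear. They also showed that a logarithmic window suffices, and Xu [6] proved that such a window is necessary.

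Ata and Peng [7] gave a pathwise optimal lookahead rule for a single diversion penalty and a linear holding cost. Our policy extends the rules of [5, 7] to heterogeneous values, which are what produce curvature in $F$. Offline admission with heterogeneous values also appears as a worst-case benchmark in [8]. To our knowledge, its stochastic optimum had not been evaluated.

**Brownian Functionals.** Lifshits and Setterqvist [9] showed that tracking a fully known Brownian path within a band of width $r$ costs energy of order $r^{-2}$ per unit time. This suggests that the square-root exponent should survive foresight. The approximation of a random walk near the peak of its mean by Brownian motion with parabolic drift is classical; see Daniels and Skyrme [10] and Groeneboom [11]. We take one numerical value from Janson, Louchard and Martin-Löf [12]. For a standard two-sided Brownian motion $W$,
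$$\gamma:=\mathbb E\max_{x\in\mathbb R}\{W(x)-x^2/2\}=0.99619\ldots$$

## 3 Notation

We write $x^+=\max\{x,0\}$, and $f\sim g$ when $f/g\to1$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $F$ and $\lambda_{\max}$. The largest zero of the Airy function $\mathrm{Ai}$ is $-\alpha$, where $\alpha=2.33810\ldots$

## 4 Model Description

The first assumption below holds throughout. The second is used only where stated.

**Assumption 1.** We have $\lambda_{\max}\ge1$. The function $F$ is concave and continuously differentiable on $[0,\lambda_{\max}]$, with $F(0)=0$ and $p^\star:=F'(1)>0$.

**Assumption 2.** We have $\lambda_{\max}>1$, the derivative $F''(1)$ exists, and $\kappa:=-F''(1)>0$.

Potential customers form a Poisson process $\{(a_i,u_i)\}$ of unit intensity on $[0,\infty)\times[0,\lambda_{\max}]$. Customer $i$ arrives at time $a_i$ and has value $v_i=F'(u_i)$. This is her valuation when $F$ is welfare, and her virtual valuation when $F$ is revenue.

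Service tokens form an independent Poisson process of rate $1$. A token removes one customer if the queue is nonempty, and is wasted otherwise. The queue length $Q(t)$ starts at $0$.

A *policy* admits or rejects each customer, as a measurable function of the input and of independent randomness. It has *lookahead* $w\in[0,\infty]$ if, for every $t$, its decisions on customers arriving by time $t$ use the input only up to time $t+w$. Its regret and mean queue length are
$$R=F(1)-\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{i\text{ admitted},\ a_i\le T}v_i,\qquad \bar q=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb EQ(t)\,dt .$$

A policy $\{\lambda(q)\}$ of [1] admits customer $i$ when $u_i\le\lambda(Q(a_i-))$. It has lookahead $0$, arrival rate $\lambda(q)$ and reward rate $\int_0^{\lambda(q)}F'=F(\lambda(q))$. Under Assumption 1, the fluid benchmark of [1] is $F(1)$. Hence $R$ and $\bar q$ agree with the quantities studied there.

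For $\varepsilon>0$ and a holding cost $h>0$, define
$$q_w^\star(\varepsilon)=\inf\{\bar q:R\le\varepsilon\},\qquad L_w(h)=\inf\{R+h\bar q\},$$
where both infima range over policies with lookahead $w$. Rejecting everyone shows that $L_w(h)\le F(1)$.

The *demand curve* is the arrival rate of customers whose value exceeds $p$:
$$D(p)=\operatorname{Leb}\{u\in[0,\lambda_{\max}]:F'(u)>p\}.$$
It is nonincreasing. It is at least $1$ for $p<p^\star$, at most $1$ for $p\ge p^\star$, and zero for $p\ge F'(0)$. Under Assumption 2,
$$D(p)=1-\frac{p-p^\star}{\kappa}+o(|p-p^\star|),\qquad c|p-p^\star|\le|D(p)-1|\le C|p-p^\star|\ \text{ on }[0,F'(0)].\tag{1}$$
The expansion follows by inverting $F'$ at $1$. The two bounds then follow because $D$ is monotone and bounded.

## 5 Main Results: Efficiency–Reward Trade-Off

### 5.1 The Exact Frontier

Fix $h>0$. Let $X$ be the integer-valued process with independent increments and $X(0)=0$ that, at time $t$, jumps by $+1$ at rate $D(ht)$ and by $-1$ at rate $1$. Its mean is largest at $t^\star=p^\star/h$, and it has no upward jumps after $\bar t=F'(0)/h$. Define
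$$\Gamma(h)=\mathbb E\max_{t\ge0}X(t)-\max_{t\ge0}\mathbb EX(t)=\mathbb E\max_{0\le t\le\bar t}\{X(t)-X(t^\star)\}.$$

**Theorem 1.** *Under Assumption 1, $L_w(h)=h\Gamma(h)$ for every $h>0$ and every $w\in[F'(0)/h,\infty]$. Moreover, for every $\varepsilon>0$,*
$$q^\star_\infty(\varepsilon)=\sup_{h>0}\Big(\Gamma(h)-\frac\varepsilon h\Big)^+ .$$

To describe the optimal policy, give customer $i$ the *deadline* $d_i=a_i+v_i/h$. This is the time at which holding costs would use up her value.

**Virtual-queue policy $\mathrm{VQ}(h,w)$.** Simulate a virtual queue that accepts every customer of positive value. Each token serves the waiting customer with the *latest* deadline. A customer who is still waiting at time $\min\{d_i,a_i+w\}$ abandons. Admit to the real queue exactly those customers who are served in the virtual queue.

This policy has lookahead $w$. We will see that it attains $L_\infty(h)$ when $w\ge\bar t$.

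### 5.2 Small-Market Control Policies

**Proposition 1.** *Under Assumption 1, if $\lambda_{\max}=1$, then $q_\infty^\star(\varepsilon)\sim F'(1)/(\pi\varepsilon)$ as $\varepsilon\to0$.*

Here $X$ has no drift before $t^\star$, so $\Gamma(h)$ has order $h^{-1/2}$. The proof is in Appendix A.

### 5.3 Large-Market Control Policies

When $F$ is curved at the capacity, the mean of $X$ has a parabolic peak and $\Gamma(h)$ has order $h^{-1/3}$.

**Theorem 2.** *Under Assumptions 1 and 2, as $\varepsilon\to0$,*
$$q_\infty^\star(\varepsilon)\sim\sqrt{\frac{16\gamma^3}{27}\cdot\frac\kappa\varepsilon}=0.765\ldots\sqrt{\frac\kappa\varepsilon}.$$

When $F$ is affine around the capacity, the peak is a corner and $\Gamma$ stays bounded.

**Theorem 3.** *Under Assumption 1, suppose that $\{u:F'(u)=p^\star\}=[x_2,x_1]$ with $x_2<1<x_1$. Then, as $\varepsilon\downarrow0$,*
$$q_\infty^\star(\varepsilon)\uparrow\frac1{x_1-1}+\frac{x_2}{1-x_2}-\frac{x_2}{x_1-x_2}.$$

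Theorem 2 is proved in Section 7.1, and Theorem 3 in Appendix A.

### 5.4 Finite Lookahead

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold.*

*(a) For all $\varepsilon,w>0$,*
$$q_\infty^\star(\varepsilon)\le q_w^\star(\varepsilon)\le q_\infty^\star(\varepsilon)+\frac{C}{\sqrt\varepsilon\,(\varepsilon w)^4}.$$

*(b) If $\varepsilon\to0$ and $\varepsilon w\to0$, which includes $w=0$, then*
$$q_w^\star(\varepsilon)\sim\sqrt{\frac{8\alpha^3}{27}\cdot\frac\kappa\varepsilon}=1.946\ldots\sqrt{\frac\kappa\varepsilon}.$$

In particular, $q_0^\star/q_\infty^\star\to\sqrt{\alpha^3/(2\gamma^3)}=2.54\ldots$. The mean waiting time has order $1/\sqrt\varepsilon$, so a forecast must reach much further than a typical wait to have a first-order effect. The proof is in Sections 7.2 and 7.3.

## 6 Proof of Theorem 1

Let $\tau_t=\inf\{r>0:X(t+r)>X(t)\}$. If $\tau_t$ is finite, then $t+\tau_t\le\bar t$. The following identity makes the upper and lower bounds meet.

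**Lemma 1.** *We have*
$$\int_0^\infty\mathbb P(\tau_t<\infty)\,dt=\int_0^{\bar t}D(ht)\,dt-\mathbb E\max_tX(t)=\frac{F(1)}h-\Gamma(h).$$

*Proof.* Let $Y(t)=\max_{r\ge0}X(t+r)-X(t)$. Read backwards from $t=\bar t$, the process $Y$ is a queue that starts empty, has arrival rate $D(ht)$ and has service rate $1$. It is nonempty exactly when $\tau_t<\infty$. Its final value is $Y(0)=\max X$, and this equals arrivals minus departures. Taking expectations gives the first equality.

Next, $\max_t\mathbb EX(t)=\int_0^\infty(D(ht)-1)^+dt$. Therefore
$$\int_0^{\bar t}D(ht)\,dt-\max_t\mathbb EX(t)=\frac1h\int_0^\infty\min\{D(p),1\}\,dp=\frac1h\int_0^1F'(u)\,du=\frac{F(1)}h,$$
which gives the second equality. ∎

For any policy and any order of service, let $s_i\le\infty$ be the departure time of admitted customer $i$. Since $v_i=h(d_i-a_i)$, the net reward up to time $T$ is
$$N(T):=\sum_iv_i-h\int_0^TQ(t)\,dt=h\sum_i\big(d_i-\min\{s_i,T\}\big).\tag{2}$$
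Both sums run over admitted customers with $a_i\le T$.

### 6.1 Proof of the upper bound

**Proposition 2.** *For $h>0$ and $0<w<\infty$, the policy $\mathrm{VQ}(h,w)$ satisfies*
$$R+h\bar q\le h\Gamma(h)+h\int_0^\infty\mathbb P(w<\tau_t<\infty)\,dt .$$

*Proof.* A token that finds the virtual queue nonempty serves a customer, and that customer is admitted by definition. Hence the number of admitted customers in the virtual queue obeys the same recursion as $Q$, so it equals $Q$. We may therefore take $s_i$ in (2) to be the virtual service time.

Both queues are empty whenever no potential customer has arrived for $\bar t$ time units, and they regenerate when this happens. Also, $Q(t)$ is at most the number of potential arrivals in $[t-\bar t,t]$. By the renewal-reward theorem, the time averages defining $R$ and $\bar q$ converge. Thus $\mathbb EN(T)/T\to F(1)-R-h\bar q$.

Let $H(s)$ be the largest value of $d_i-s$ in the virtual queue just before time $s$, with $H(s)=0$ if that queue is empty. Every term on the right of (2) is nonnegative, and a token at time $s\le T$ contributes $hH(s)$. The virtual queue does not anticipate the tokens, so
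$$\mathbb EN(T)\ge h\int_0^T\mathbb EH(s)\,ds .$$

Fix $s\ge\bar t$ and $t\ge0$. A customer arriving at time $s-r$ has deadline above $s+t$ exactly when her value exceeds $h(t+r)$. Count such customers in $[s-r,s)$ and subtract the number of tokens in $[s-r,s)$. As a process in $r\in[0,\bar t]$, this difference has the law of $X(t+r)-X(t)$.

If the difference is positive for some $r<w$, then one of these customers has neither been served nor abandoned before $s$. Since $\tau_t$ has no finite atoms, it follows that $\mathbb P(H(s)>t)\ge\mathbb P(\tau_t\le w)$. Hence
$$F(1)-R-h\bar q\ge h\int_0^\infty\mathbb P(\tau_t\le w)\,dt,$$
and Lemma 1 completes the proof. ∎

The integral in Proposition 2 vanishes when $w\ge\bar t$. So $L_w(h)\le h\Gamma(h)$ for all $w\in[\bar t,\infty]$.

### 6.2 Proof of the lower bound

Fix an arbitrary policy. Let $n(y)$ be the number of admitted customers with $s_i\le y<d_i$. By (2),
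$$\frac{N(T)}h\le\int_0^Tn(y)\,dy+\sum_{i:\,a_i\le T}(d_i-T)^+ .\tag{3}$$
The last sum, taken over all potential customers, has mean at most $\lambda_{\max}\bar t^{\,2}$. For $y<\bar t$ we have $\mathbb En(y)\le\lambda_{\max}\bar t$.

Now fix $y\ge\bar t$. Let $A_y(t)$ count the potential customers who arrive in $[y-t,y]$ and have deadline above $y$. Let $S_y(t)$ count the tokens in $[y-t,y]$. As in Section 6.1, the process $A_y-S_y$ has the law of $X$ on $[0,\bar t]$.

Every customer counted by $n(y)$ is counted by $A_y(\bar t)$. Those who arrive in $[y-t,y]$ must use distinct tokens in that interval. So, on every sample path and for all $t\le\bar t$ simultaneously,
$$n(y)\le A_y(\bar t)-A_y(t)+S_y(t).$$
The right side does not involve the policy. Minimize it over $t$, take expectations and apply Lemma 1:
$$\mathbb En(y)\le\int_0^{\bar t}D(ht)\,dt-\mathbb E\max_tX(t)=\frac{F(1)}h-\Gamma(h).$$
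By (3), $\limsup_T\mathbb EN(T)/T\le F(1)-h\Gamma(h)$. Hence every policy satisfies
$$R+h\bar q\ge h\Gamma(h).\tag{4}$$
This proves the first statement of Theorem 1.

### 6.3 From holding costs to the regret constraint

The second statement is the case $w=\infty$ of the next lemma.

**Lemma 2.** *For all $w\in[0,\infty]$ and $\varepsilon>0$, we have $q_w^\star(\varepsilon)=\sup_{h>0}(L_w(h)-\varepsilon)^+/h$.*

*Proof.* The inequality "$\ge$" is immediate from the definitions.

For the converse, note that a coin flip at time zero mixes two policies, so $q_w^\star$ is convex. It is also nonincreasing, finite on $(0,\infty)$ by the use of static policies, and zero at $F(1)$. We may assume that $q_w^\star(\varepsilon)>0$. Then $q_w^\star$ has a negative subgradient $-1/h$ at $\varepsilon$.

A policy with $\bar q<\infty$ has $R\ge0$, as we see by letting the holding cost tend to zero in (4). For every $R'>R$ it therefore satisfies
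$$\bar q\ge q_w^\star(R')\ge q_w^\star(\varepsilon)-(R'-\varepsilon)/h .$$
Letting $R'\downarrow R$ and taking the infimum over policies gives $L_w(h)\ge\varepsilon+hq_w^\star(\varepsilon)$. ∎

## 7 When $F$ is concave-like

Assumption 2 holds throughout this section. Substituting $h=\varepsilon^{3/2}x^{-3}$ in Lemma 2 gives
$$\sqrt\varepsilon\,q_w^\star(\varepsilon)=\sup_{x>0}\Big(x\,\frac{L_w(h)}{h^{2/3}}-x^3\Big)^+ .$$
Let $w$ depend on $\varepsilon$. Suppose that $L_w(h)\le Ch^{2/3}$ for all $h$, and that $L_w(h)/h^{2/3}\to A$ as $\varepsilon\to0$, uniformly for $x$ in compact subsets of $(0,\infty)$. Values $x\ge\sqrt C$ then contribute nothing to the supremum, and values $x\le\eta$ contribute at most $C\eta$. Therefore
$$\sqrt\varepsilon\,q_w^\star(\varepsilon)\to\sup_{x>0}(Ax-x^3)=\sqrt{4A^3/27}.\tag{5}$$

### 7.1 Proof of Theorem 2

Let $\rho=(4\kappa/h)^{1/3}$ and $\ell=\rho^2/2$, so that $h\ell^2=\kappa\rho$. For $x$ with $t^\star+\ell x\in[0,\bar t]$, put
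$$Z_h(x)=\frac{X(t^\star+\ell x)-X(t^\star)}\rho .$$
Then $\Gamma(h)=\rho\,\mathbb E\max Z_h$, and the range of $x$ exhausts $\mathbb R$ as $h\to0$. By (1),
$$\mathbb EZ_h(x)=\frac1\rho\int_0^{\ell x}\big(D(p^\star+hr)-1\big)\,dr$$
is at most $-cx^2$, and it converges to $-x^2/2$ locally uniformly.

The centered process $M_h=Z_h-\mathbb EZ_h$ has independent increments and jumps of size $1/\rho$. Its variance at $x$ is at most $C|x|$ and converges to $|x|$. By the functional central limit theorem, $Z_h$ converges in law to $W(x)-x^2/2$ on compact intervals.

Doob's inequality, applied on each side of $0$, gives $\mathbb E\sup_{|x|\le N}M_h(x)^2\le CN$. Since $0\le\sup_{|x|\le N}Z_h\le\sup_{|x|\le N}|M_h|$, these suprema are uniformly integrable. Thus
$$\mathbb E\sup_{|x|\le N}Z_h(x)\to\mathbb E\sup_{|x|\le N}\{W(x)-x^2/2\}.$$

For the tails, split $\{|x|>N\}$ into dyadic ranges and use $(y-b)^+\le y^2/(4b)$:
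$$\mathbb E\sup_{|x|>N}Z_h(x)^+\le\sum_{j\ge0}\mathbb E\Big(\sup_{|x|\le2^{j+1}N}|M_h(x)|-c\,4^jN^2\Big)^+\le\sum_{j\ge0}\frac{C2^jN}{4^jN^2}\le\frac CN .$$
Letting $h\to0$ and then $N\to\infty$ gives $\Gamma(h)\sim\gamma\rho$. By Theorem 1,
$$L_\infty(h)\sim\gamma(4\kappa)^{1/3}h^{2/3}.$$
Together with $L_\infty\le F(1)$, this also gives $L_\infty(h)\le Ch^{2/3}$ for all $h$. Now (5) with $A=\gamma(4\kappa)^{1/3}$ proves the theorem. ∎

### 7.2 Long windows: proof of Theorem 4(a)

We use the following baseline, which is proved in Appendix B.

**Lemma 3.** *As $h\to0$, $L_0(h)\le(\alpha+o(1))(2\kappa)^{1/3}h^{2/3}$. Consequently, $L_w(h)\le Ch^{2/3}$ for all $h$ and $w$.*

By Lemma 3, only $h\ge c\varepsilon^{3/2}$ contributes to the supremum in Lemma 2. In view of Proposition 2, it suffices to prove that
$$h\int_0^\infty\mathbb P(w<\tau_t<\infty)\,dt\le\frac C{h^2w^4}\qquad\text{for all }h,w>0.\tag{6}$$
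Indeed, (6) gives $(L_w(h)-L_\infty(h))/h\le C\varepsilon^{-9/2}w^{-4}$ for such $h$. The integrand in (6) vanishes unless $t+w<\bar t$, so we assume this and can apply (1).

**Case I: $z:=t^\star-t\ge w/2$.** On $[t,t+w/4]$, the upward rate of $X$ is at least $1+\delta$ with $\delta=chz$. For the walk with this constant upward rate, the passage time to $+1$ is an $M/M/1$ busy period. Its second moment is $2(1+\delta)/\delta^3$. By coupling and Markov's inequality,
$$\mathbb P(\tau_t>w)\le\mathbb P(\tau_t>w/4)\le\frac C{w^2(hz)^3}.$$
Integrating over $z\ge w/2$ and multiplying by $h$ gives $C/(h^2w^4)$.

**Case II: $z:=t+w/2-t^\star>0$.** The event $\{w<\tau_t<\infty\}$ implies the two independent events
$$E_1=\{\tau_t>w/2\},\qquad E_2=\Big\{\sup_{r\ge t+w}X(r)>X(t+w/2)\Big\}.$$

On $[t,t+w/2]$, the upward rate is at least $1-\delta$ with $\delta=\min\{1,Chz\}$. Let $P(r)$ be the probability that the walk with this constant upward rate stays nonpositive up to time $r$. By time reversal, $P(r)$ is also the probability that the corresponding $M/M/1$ queue $\tilde Q$, started empty, is empty at time $r$. Since $P$ is nonincreasing, flow balance and Doob's inequality give
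$$rP(r)\le\int_0^rP(s)\,ds=\delta r+\mathbb E\tilde Q(r)\le\delta r+C\sqrt r .$$
Hence $\mathbb P(E_1)\le C(hz+w^{-1/2})$.

The upward rate is at most $1$ after $t+w/2$. After $t+3w/4$ it is at most $1-8\theta$, where $\theta=ch(z+w)\le1/8$. When the upward rate is $1-\delta'$, the logarithmic growth rate of $\mathbb Ee^{\theta X}$ is
$$(1-\delta')(e^\theta-1)+e^{-\theta}-1\le2\theta^2-\delta'\theta .$$
So $\mathbb E\exp\{\theta(X(t+w)-X(t+w/2))\}\le e^{-\theta^2w}$, and $e^{\theta X}$ is a supermartingale after time $t+w$. The maximal inequality yields $\mathbb P(E_2)\le e^{-\theta^2w}$.

This case therefore contributes at most
$$Ch\,e^{-ch^2w^3}\int_0^\infty(hz+w^{-1/2})e^{-ch^2wz^2}dz\le\frac Cw\,e^{-ch^2w^3}\le\frac C{h^2w^4}.$$
This proves (6). ∎

### 7.3 Short windows: proof of Theorem 4(b)

Let $\sigma=(2\kappa/h)^{1/3}$, so that $h\sigma=2\kappa/\sigma^2=(2\kappa)^{1/3}h^{2/3}$. By Lemma 3 and (5), it suffices to prove the following.

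**Proposition 3.** *If $h\to0$ and $w=o(\sigma^2)$, then $L_w(h)\ge(\alpha-o(1))h\sigma$.*

The idea is to add the foreseen net input to the queue length. The resulting process is driven by unforeseen noise, and it differs from $Q$ by $o(\sigma)$.

*Proof.* Fix a policy with lookahead $w$ and $\bar q<\infty$. All error terms below are uniform in the policy.

**Step 1: Regret as the cost of interventions.** There are three kinds of *intervention*:

- admitting a customer with $u_i>1$, which has sign $+1$ and cost $|v_i-p^\star|$;
- rejecting a customer with $u_i\le1$, which has sign $-1$ and cost $|v_i-p^\star|$;
- wasting a token, which has sign $+1$ and cost $p^\star$.

Let $U(t)$ and $K(t)$ be the sums of the signs and of the costs up to time $t$. Let $B(t)$ be the number of potential customers with $u_i\le1$ minus the number of tokens, both up to time $t$. Then $Q=B+U$.

Write $v_i=(v_i-p^\star)+p^\star$, and note that admissions up to $T$ equal used tokens plus $Q(T)$. This shows that the expected reward up to $T$ is
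$$F(1)T-\mathbb EK(T)+p^\star\mathbb EQ(T).$$
Since $\mathbb EQ$ grows at rate at most $\lambda_{\max}$, we have $(\mathbb EQ(T))^2\le2\lambda_{\max}\int_0^T\mathbb EQ=O(T)$. Hence $R=\limsup_T\mathbb EK(T)/T$.

**Step 2: A test function.** Fix $\eta\in(0,1/2)$. On $[-\eta,\infty)$, let
$$g_0(z)=-\frac{\mathrm{Ai}'(z-\alpha+2\eta)}{\mathrm{Ai}(z-\alpha+2\eta)}.$$
This function is smooth, satisfies $g_0'-g_0^2=\alpha-2\eta-z$, and is $O(\sqrt z)$ at infinity.

For $N\ge\alpha$, take a smooth cutoff $\chi$ with values in $[0,1]$ that equals $1$ up to $N$, vanishes beyond $2N$, and has $|\chi'|\le2/N$. For large $N$, the function $g=\chi g_0$ satisfies
$$g'-g^2\ge\chi\cdot(\alpha-2\eta-z)+\chi'g_0\ge\alpha-3\eta-z\qquad(z\ge-\eta).$$
Extend $g$ to a smooth function of compact support on $\mathbb R$, and let $\phi'=2\kappa g$. Then $\phi$ and its derivatives are bounded, and for all real $z$,
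$$\phi''(z)-\frac{\phi'(z)^2}{2\kappa}\ge2\kappa(\alpha-3\eta-z^+)-C\,\mathbf 1\{z<-\eta\}.\tag{7}$$
From here on, $C$ may depend on $\eta$.

**Step 3: The cost of one block.** Fix $\beta\in(0,1)$. Let $b=\beta\sigma^2$ and $t_k=s+kb$, for an offset $s\in[0,b)$. Define $K_k=K(t_{k+1})-K(t_k)$ and
$$z_k=\frac{B(t_k+w)+U(t_k)}\sigma,\qquad\xi_k=\frac{B(t_{k+1}+w)-B(t_k+w)}\sigma,\qquad U_k=\frac{U(t_{k+1})-U(t_k)}\sigma .$$
Then $z_{k+1}=z_k+\xi_k+U_k$. Because the lookahead is $w$, the variable $\xi_k$ is independent of $z_k$. It has mean $0$ and variance $2\beta$, and $\mathbb E|\xi_k|^3\le C\beta^{3/2}$ once $b\ge1$. Moreover,
$$\mathbb E\big(z_k-Q(t_k)/\sigma\big)^2=2w/\sigma^2=o(1).\tag{8}$$

Put $e_i=1$ if $u_i>1$, and $e_i=-1$ otherwise. Let $\Theta=\max\{1,\|\phi'\|_\infty\}$. For $|\theta|\le\Theta$, define
$$P_k(\theta)=\sum_{i:\ t_k<a_i\le t_{k+1}}\big(\theta e_i/\sigma-|v_i-p^\star|\big)^+ .$$
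Once $\Theta/\sigma\le p^\star$, summing over interventions gives $\theta U_k-K_k\le P_k(\theta)$.

By Campbell's formula and Assumption 2, $\mathbb EP_k(\theta)\to\beta\theta^2/(2\kappa)$ and $\operatorname{Var}P_k(\theta)=O(1/\sigma)$. The function $P_k$ is monotone on each half-line. Comparison on a finite grid therefore shows that
$$\Delta_k:=\sup_{|\theta|\le\Theta}\Big|P_k(\theta)-\frac{\beta\theta^2}{2\kappa}\Big|$$
has mean $o(1)$. Its law does not depend on $k$, $s$ or the policy. On every sample path,
$$K_k\ge\theta U_k-\frac{\beta\theta^2}{2\kappa}-\Delta_k\qquad\text{for all }|\theta|\le\Theta.\tag{9}$$

**Step 4: Telescoping.** Taking $\theta=\pm1$ in (9) gives $|U_k|\le K_k+C\beta+\Delta_k$. Next take
$$\theta=-\int_0^1\phi'(z_k+\xi_k+rU_k)\,dr .$$
For this choice, $\theta U_k=\phi(z_k+\xi_k)-\phi(z_{k+1})$ and $\theta^2\le\phi'(z_k)^2+C(|\xi_k|+|U_k|)$. So (9) yields
$$(1+C\beta)K_k\ge\phi(z_k+\xi_k)-\phi(z_{k+1})-\frac{\beta\phi'(z_k)^2}{2\kappa}-C\big(\beta|\xi_k|+\beta^2+\Delta_k\big).$$

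By independence and Taylor's theorem,
$$\mathbb E\phi(z_k+\xi_k)\ge\mathbb E\phi(z_k)+\beta\,\mathbb E\phi''(z_k)-C\beta^{3/2}.$$
By (8), $\mathbb Ez_k^+\le\mathbb EQ(t_k)/\sigma+o(1)$ and $\mathbb P(z_k<-\eta)=o(1)$. Combining these with (7) gives
$$(1+C\beta)\,\mathbb EK_k\ge\mathbb E\phi(z_k)-\mathbb E\phi(z_{k+1})+2\kappa\beta\Big(\alpha-3\eta-\frac{\mathbb EQ(t_k)}\sigma\Big)-C\beta^{3/2}-o(1).$$

Average this inequality over $k=0,\dots,n-1$ and over $s\in[0,b)$. Then let $n\to\infty$ and divide by $b$. Since $\phi$ is bounded, we obtain
$$(1+C\beta)R+h\bar q\ge h\sigma\big(\alpha-3\eta-C\sqrt\beta-o(1)\big).$$
The left side is at most $(1+C\beta)(R+h\bar q)$. Letting $h\to0$, then $\beta\to0$, and then $\eta\to0$ completes the proof. ∎

## 8 Discussion

### 8.1 Throughput Maximization

For linear rewards, Theorem 1 gives the whole frontier as a single integral. Let $P_0(t)$ be the probability that an uncontrolled $M/M/1$ queue, with arrival rate $\lambda_{\max}$ and service rate $1$ and started empty, is empty at time $t$.

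**Corollary 1.** *If $F(x)=x$ and $\lambda_{\max}\ge1$, then for every $\varepsilon>0$,*
$$q_\infty^\star(\varepsilon)=\int_0^\infty\big(P_0(t)-\varepsilon\big)^+dt .$$

*Proof.* The upward rate of $X$ is $\lambda_{\max}$ until time $1/h$, and zero afterwards. So $\max X$ has the law of the uncontrolled queue at time $1/h$. By flow balance, its mean is $(\lambda_{\max}-1)/h+\int_0^{1/h}P_0$. Hence
$$\Gamma(h)-\frac\varepsilon h=\int_0^{1/h}\big(P_0(t)-\varepsilon\big)\,dt .$$
Since $P_0$ is nonincreasing, Theorem 1 gives the claim. ∎

For $\lambda_{\max}>1$, the limit as $\varepsilon\to0$ is $1/(\lambda_{\max}-1)$, which is the heavy-traffic limit of [5].

### 8.2 Scope of the Model

Service randomness belongs to the server in our model. If the operator could see individual job sizes, it could favor short jobs, and the fluid benchmark itself would change. That setting is not covered here.

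We have also assumed that $F$ is concave, which [1] does not require. Concave rewards that lie outside the three rows of Table 1 are covered by Theorem 1, but we have not computed their asymptotics.

## 9 Conclusion

For concave rewards and Poisson service tokens, the efficiency–reward frontier of a clairvoyant operator has an exact formula. It shows that no forecast of the input removes the $1/\varepsilon$ law in a small market, or the $1/\sqrt\varepsilon$ law in a large market with $F''(1)<0$. In the latter case the largest possible gain is asymptotically a factor $2.54\ldots$, and it appears on the lookahead scale $1/\varepsilon$. The logarithmic law, in contrast, disappears under foresight. The optimal constant when $\varepsilon w$ tends to a positive finite limit remains open.

## Appendix A

Write $\Gamma(h)=\mathbb E\max\{M^+,M^-\}$, where $M^+$ and $M^-$ are the maxima of the following two independent walks.

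- The *forward* walk $X(t^\star+r)-X(t^\star)$, for $r\ge0$, has upward rate $D(p^\star+hr)$ and downward rate $1$.
- The *backward* walk $X(t^\star-r)-X(t^\star)$, for $0\le r\le t^\star$, has upward rate $1$ and downward rate $D(p^\star-hr)$.

### A.1 Proof of Proposition 1

When $\lambda_{\max}=1$, the backward walk is symmetric, with variance $2r$ at time $r$. Donsker's theorem and Doob's inequality give $\mathbb EM^-\sim2\sqrt{t^\star/\pi}$.

For $\eta>0$, continuity of $F'$ gives $D(p^\star+\eta)<1$. Split the forward walk at $r=\eta/h$. Its drift is nonpositive before that time. Afterwards its upward rate is at most $D(p^\star+\eta)$, so its further rise is dominated by a geometric variable. Thus $\mathbb EM^+\le C\sqrt{\eta/h}+C_\eta$, with $C_\eta$ independent of $h$. Since $\eta$ is arbitrary, $\mathbb EM^+=o(h^{-1/2})$.

It follows that $L_\infty(h)\sim A\sqrt h$ with $A=2\sqrt{p^\star/\pi}$. Substitute $h=\varepsilon^2x^{-2}$ in Lemma 2 and argue as for (5). This gives
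$$\varepsilon\,q_\infty^\star(\varepsilon)\to\sup_{x>0}(Ax-x^2)=p^\star/\pi .\qquad∎$$

### A.2 Proof of Theorem 3

As $h\downarrow0$, we have $t^\star\uparrow\infty$. For each $r>0$ we also have $D(p^\star+hr)\uparrow x_2$ and $D(p^\star-hr)\downarrow x_1$.

Construct the walks for all $h$ by thinning common Poisson processes. They then increase as $h\downarrow0$, and on each bounded interval they eventually coincide with homogeneous walks having the limiting rates. Hence $M^\pm\uparrow G^\pm$, where $G^+$ and $G^-$ are independent, with
$$\mathbb P(G^+\ge k)=x_2^k,\qquad\mathbb P(G^-\ge k)=x_1^{-k}\qquad(k\ge1).$$
By monotone convergence,
$$\Gamma(h)\uparrow\sum_{k\ge1}\Big(x_1^{-k}+x_2^k-(x_2/x_1)^k\Big)=\frac1{x_1-1}+\frac{x_2}{1-x_2}-\frac{x_2}{x_1-x_2}.$$
Finally, Theorem 1 shows that $q_\infty^\star(\varepsilon)\uparrow\sup_h\Gamma(h)$ as $\varepsilon\downarrow0$. ∎

## Appendix B: Proof of Lemma 3

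The fully dynamic policy of [1] makes the stationary distribution proportional to the square of a shifted tent function. We use the same construction with the profile $f(z)=\mathrm{Ai}(z-\alpha)$.

Let $\sigma=(2\kappa/h)^{1/3}$. For a fixed positive integer $m$, set
$$f_q=f\Big(\frac{q+m}\sigma\Big),\qquad\lambda(q)=\frac{f_{q+1}^2}{f_q^2}.$$
The function $f$ has a simple zero at $0$, is positive on $(0,\infty)$, and is eventually decreasing. So $f'(z)/f(z)\le C/z$, and $\lambda(q)\le e^{2C/m}\le\lambda_{\max}$ once $m$ is large. The stationary distribution is $\pi_q=f_q^2/\sum_jf_j^2$. In particular, $\pi_0=O(\sigma^{-3})$.

Let $G(x)=F(1)+p^\star(x-1)-F(x)$. The ratio $G(x)/(\sqrt x-1)^2$ is bounded, and it tends to $2\kappa$ as $x\to1$. Since $\sum_q\pi_q\lambda(q)=1-\pi_0$, we have
$$R=p^\star\pi_0+\sum_q\pi_qG(\lambda(q)),\qquad\pi_q\big(\sqrt{\lambda(q)}-1\big)^2=\frac{(f_{q+1}-f_q)^2}{\sum_jf_j^2}.$$
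Also, $\lambda(\lfloor\sigma z\rfloor)\to1$ for each $z>0$, and $f$ and $f'$ decay faster than exponentially. Dominated convergence gives
$$R\sim\frac{2\kappa}{\sigma^2}\cdot\frac{\int_0^\infty f'^2}{\int_0^\infty f^2},\qquad\bar q\sim\sigma\,\frac{\int_0^\infty zf^2}{\int_0^\infty f^2}.$$
Since $f''=(z-\alpha)f$ and $f(0)=0$, integration by parts gives $\int_0^\infty(f'^2+zf^2)=\alpha\int_0^\infty f^2$. As $2\kappa/\sigma^2=h\sigma$, we conclude that $R+h\bar q\sim\alpha h\sigma$. This is the first claim. The second follows from $L_w\le L_0\le F(1)$. ∎
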